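# The Minimum Number of Measurements for Perfect Recovery by Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**—The known uniform guarantees for orthogonal matching pursuit (OMP) use at least on the order of $K\log(n/K)$ measurements to recover $K$-sparse signals of length $n$. This order is provably necessary for basis pursuit. We show that it is not necessary for OMP, and we determine the true order when $n$ is large compared with $K$. In the first part, we prove that every sensing matrix on which OMP recovers all $K$-sparse signals has at least $\lfloor K/2\rfloor\ln(2n/K)/\ln(K+1)$ rows, however many iterations are allowed. In the second part, we construct matrices with $O(K\log n/\log K)$ rows on which the unmodified algorithm recovers every real $K$-sparse signal. For exact recovery in this regime, OMP therefore needs fewer measurements than basis pursuit by a factor of order $\log K$.

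**Index Terms**—Sparse recovery, orthogonal matching pursuit (OMP), basis pursuit, measurement complexity, compressive sensing (CS)

## I. INTRODUCTION

Compressive sensing asks how few linear measurements

$$\mathbf y=\Phi\mathbf x,\qquad \Phi\in\mathbb R^{m\times n},\tag{1}$$

allow a given algorithm to reconstruct every vector $\mathbf x$ with at most $K$ nonzero entries. We study this question for orthogonal matching pursuit (OMP). Starting from $T^0=\emptyset$ and $\mathbf r^0=\mathbf y$, the algorithm repeats three operations until the residual vanishes.

- Choose a column $\phi_j$ that maximizes $|\langle\mathbf r^{k-1},\phi_j\rangle|$, and set $T^k=T^{k-1}\cup\{j\}$.
- Let $\mathbf x^k$ minimize $\|\mathbf y-\Phi\mathbf v\|_2$ over vectors $\mathbf v$ supported on $T^k$.
- Set $\mathbf r^k=\mathbf y-\Phi\mathbf x^k$.

The selected columns are linearly independent, so there are at most $m$ iterations. Recovery is *perfect* if the last estimate equals $\mathbf x$.

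Recovery in $K$ iterations follows from small mutual coherence [1], from a restricted isometry constant of order $K^{-1/2}$ [2], [3], or from the condition $\sqrt K\theta_{K,1}+\delta_K<1$ of Wang and Shim [4]. Random matrices meet these conditions with $O(K^2\log n)$ rows.

Extra iterations reduce this number. Livshitz obtained $O(K^{1.6}\log n)$ [5]. Zhang reached $O(K\log(n/K))$ by showing that a constant isometry bound suffices for $30K$ iterations [6]. The iteration count was then lowered to $12K$ [7], $6K$ [4] and $2.8K$ [8]; see also [9]. To our knowledge, the order of the number of measurements has not been improved since [6].

The restricted isometry property (RIP) cannot improve it. The RIP, the success of basis pursuit, and stable recovery by any decoder each require on the order of $K\log(n/K)$ rows [10]–[12]. None of these lower bounds applies to exact recovery by OMP, however. Let $m^*(K,n)$ be the least number of rows of a real matrix with $n$ columns on which OMP perfectly recovers every $K$-sparse vector, however ties are broken. Our two results are as follows.

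- For all $2\le K\le n$, we have $m^*(K,n)\ge\lfloor K/2\rfloor\ln(2n/K)/\ln(K+1)$ (**Theorem 2.1**).
- For $n\ge n_0(K)$, we have $m^*(K,n)\le CK\ln n/\ln K$ with an absolute constant $C$ (**Theorem 3.1**). No assumption is made on the support, signs or magnitudes of the signal.

The second result describes the limit of the algorithm and is not a practical design. The threshold $n_0(K)$ is very large, the columns have very unequal norms, and arithmetic is exact, as in (1).

Several ideas have precedents. Plumbley discussed eventual recovery by OMP without a prescribed iteration count [13]. The order $K\log n/\log K$ is familiar from coin weighing [14], [15], where bounded integer entries cause it, and our lower bound is a similar counting argument. The construction uses concatenated Reed–Solomon codes as in group testing [16], and repeated voting to protect a circuit against faulty gates [17]. Making an optimization method execute a circuit is an idea known from the simplex method [18].

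Section II proves the lower bound and compares it with earlier bounds. Section III gives the construction, and Section IV concludes.

We write $T=\operatorname{supp}(\mathbf x)$ and $\|\cdot\|=\|\cdot\|_2$. The symbol $\mathbf e$ with a subscript denotes a coordinate vector. Constants in $O_K(\cdot)$ depend only on $K$.

## II. MEASUREMENTS NECESSARY FOR PERFECT RECONSTRUCTION

### A. Necessary Condition

*Theorem 2.1:* Let $2\le K\le n$. If OMP, with any rule for ties, perfectly recovers every $K$-sparse vector from $\Phi\in\mathbb R^{m\times n}$, then

$$m\ge\frac{\lfloor K/2\rfloor\ln(2n/K)}{\ln(K+1)}.\tag{2}$$

Give the range of $\Phi$ the norm $\|\mathbf y\|_\Phi=\min\{\|\mathbf v\|_1:\Phi\mathbf v=\mathbf y\}$.

*Lemma 2.2:* If OMP perfectly recovers $\mathbf x\ne\mathbf 0$, then $\|\Phi\mathbf x\|_\Phi\ge\min_{j\in T}|x_j|$.

*Proof:* Let $t$ be the last index of $T$ to be selected, and let $\mathbf p$ be the vector of correlations just before its selection. Then $\mathbf p$ vanishes on $T\setminus\{t\}$, and $|p_t|=\|\mathbf p\|_\infty>0$. Since $\mathbf p$ lies in the row space of $\Phi$, every $\mathbf v$ with $\Phi\mathbf v=\Phi\mathbf x$ satisfies $|p_tx_t|=|\langle\mathbf p,\mathbf v\rangle|\le|p_t|\,\|\mathbf v\|_1$. ∎

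*Proof of Theorem 2.1:* Put $k=\lfloor K/2\rfloor$. By Lemma 2.2, the $\binom nk$ sums of $k$ distinct columns are at mutual distance at least $1$. Each has norm at most $k$. Comparing the volumes of balls of radii $1/2$ and $k+1/2$ gives $(2n/K)^k\le\binom nk\le(K+1)^m$. ∎

### B. Optimality

Theorem 3.1 matches (2) up to an absolute constant. Hence, for $K\ge2$ and $n\ge n_0(K)$,

$$m^*(K,n)=\Theta\!\left(\frac{K\log n}{\log K}\right).\tag{3}$$

### C. Relations to the Previous Bounds

If basis pursuit recovers every $2s$-sparse vector from an $m\times n$ matrix, whatever its column norms, then [10], [11, Theorem 10.11]

$$m\ge\frac{s\ln(n/(4s))}{\ln9}.\tag{4}$$

Uniform recovery by OMP in $K$ iterations implies Tropp's exact recovery condition, and hence the success of basis pursuit [1]. The saving in (3) is therefore possible only with extra iterations.

TABLE I. MEASUREMENTS FOR UNIFORM PERFECT RECOVERY WHEN $n\ge n_0(K)$

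| Algorithm | Number of rows | Remarks |
|---|---|---|
| OMP, $K$ iterations [1]–[4] | $O(K^2\log n)$ | sufficient |
| OMP, $O(K)$ iterations [4], [6]–[9] | $O(K\log n)$ | sufficient |
| Basis pursuit [10], [11] | $\Theta(K\log n)$ | optimal |
| OMP, run to zero residual | $\Theta(K\log n/\log K)$ | optimal, by (3) |

## III. PERFECT RECONSTRUCTION FROM $O(K\log n/\log K)$ MEASUREMENTS

*Theorem 3.1:* There is an absolute constant $C$ with the following property. For every $K\ge2$ and $n\ge n_0(K)$, there is a matrix $\Phi\in\mathbb R^{m\times n}$ with

$$m\le CK\frac{\ln n}{\ln K}$$

such that every run of OMP perfectly recovers every $K$-sparse $\mathbf x\in\mathbb R^n$ from $\Phi\mathbf x$.

*Corollary 3.2:* For $n\ge n_0(K)$, basis pursuit fails on some $O(K/\log K)$-sparse signal for every matrix of this size.

*Proof:* Apply (4). ∎

The idea is that $O(K\log n/\log K)$ random rows suffice when the entries of the signal decay rapidly. We add auxiliary columns that make every signal behave in this way.

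In selecting these columns, OMP executes a decoding circuit. The $\ell$-th execution discovers an index $t$ and assembles a *shadow* of column $t$. This is a combination of auxiliary columns that copies column $t$ on the random rows and has one small entry $\varepsilon^\ell$ of its own. The shadow reduces the correlation of $t$ to about $\varepsilon^{2\ell}x_t$, which gives the decay. The signal may also be supported on auxiliary columns, so the circuit must tolerate $K$ faults.

### A. Preliminaries

We may assume that $K$ exceeds an absolute constant, since $m^*(K,n)$ is nondecreasing in $K$. Let $D$ be an integer, to be fixed as a function of $K$, and let $n$ be sufficiently large. Choose a prime $q\in[n^{1/D},2n^{1/D}]$ and distinct polynomials $f_1,\dots,f_n$ of degree less than $D$ over $\mathbb F_q$. Put

$$J=20K^3D,\qquad d=\left\lceil\frac{\ln n}{JK^2}\right\rceil,\qquad M=\left\lceil\frac{240K\ln n}{\ln K}\right\rceil,\qquad\lambda=K^{-1/4}.$$

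Two of the polynomials agree at fewer than $D$ of the points $i=1,\dots,J$. The next three lemmas are proved in Appendix A.

*Lemma 3.3:* There are vectors $\mathbf b_{i,s}\in\mathbb R^M$ ($i\le J$, $s\in\mathbb F_q$) of norm at most $1$ such that the sums $\mathbf b_j=\sum_i\mathbf b_{i,f_j(i)}$ have the following property. Every set of at most $K$ indices lies in a set $U$, with $|U|\le2K$, such that

1. the Gram matrix of $(\mathbf b_j)_{j\in U}$ has all eigenvalues at least $\lambda$;
2. for $j\notin U$, the projection of $\mathbf b_j$ onto their span has norm less than $\sqrt\lambda/2$.

*Lemma 3.4:* There are $\eta\in(0,1)$, depending on $K$ but not on $D$, and vectors $\mathbf v_s\in\mathbb R^d$ ($s\in\mathbb F_q$) with $\|\mathbf v_s\|_\infty\le d^{-1/2}$, such that $\|\sum_s\kappa_s\mathbf v_s\|\ge\eta\|\boldsymbol\kappa\|_1$ for every $4K$-sparse $\boldsymbol\kappa$.

The following constants do not depend on $D$:

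$$\beta=\frac{\eta}{32K},\quad\vartheta=\frac{\eta^3}{32K^2},\quad\gamma=\frac{2^{-2K-1}}{20K},\quad\mu=\frac{\gamma\eta^2\beta^2}{216K^2},\quad\varepsilon^2=\frac{\eta}{50K^2},$$

$$Z=\left\lceil\max\left\{\frac{10}{\mu},\frac{13K}{\gamma\vartheta}\right\}\right\rceil,\qquad\Lambda=Z\gamma.$$

*Lemma 3.5:* Given $n'$ labels and disjoint $Z$-element sets of labels, there are vectors $\mathbf c_h$ of dimension $O(\mu^{-2}\ln n')$ that sum to zero on each given set and satisfy $|\langle\mathbf c_h,\mathbf c_{h'}\rangle-1_{h=h'}|\le\mu$.

### B. The Sensing Matrix

*The circuit.* We use an acyclic circuit whose wires carry elements of $\mathbb F_q$. Each wire joins one gate to one later gate. Each gate has a set of *options*, and each option has a *value*.

- A *reading gate* has no input wire and is attached to one position $i\le J$. Its options are unit vectors $\mathbf v=\sum_s\kappa_s\mathbf v_s$ with $2K$-sparse $\boldsymbol\kappa$. They form a $\beta$-net of all such unit vectors, of size at most $(3q/\beta)^{2K}$. The value of an option is a symbol $s$ that maximizes $|\kappa_s\langle\mathbf v_s,\mathbf v\rangle|$.
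- Every other gate has one or two input wires. It has one option for each tuple of input symbols, and the value is a prescribed function of that tuple.

The gates are partitioned into subcircuits called *nodes*. Layers $0,\dots,3K$ have $8K^2$ nodes each.

A node in layer $0$ has one reading gate for each position $i$. It returns the first polynomial of degree less than $D$ that agrees with the values read in at least $5K^2D$ positions, or zero if there is none. It does so by trying all $\binom JD$ interpolations. A node in a later layer returns the most frequent polynomial of the preceding layer, using one fixed rule for ties.

A last layer of such voting nodes follows. For each $i$ it contains a *sensor group* and a *main group*, each of $Z$ nodes. Each of these nodes evaluates its polynomial at $i$ and passes the result to its own one-input *output gate*.

All of this takes a number $\Gamma=O_K(1)$ of gates, which we number in topological order.

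The output gates of a sensor group form a *sensor team*. Those of all $J$ main groups together form the *main team*.

*Rows and columns.* We set $\Phi=\mathbf W^{1/2}\mathbf A$, where $\mathbf W$ is a diagonal matrix of positive row weights. The entries depend on a large integer $L$. Put $\tau=L^{-\Gamma-3}$. The number $\omega=\omega(L)\ge L^4$ is fixed in Appendix C.

There are three kinds of shared rows: $M$ *main rows* of weight $1$, $J$ *sensor blocks* of $d$ rows each and weight $L^2$, and *code rows* of weight $L^3$. The *ordinary column* $j$ equals $\mathbf b_j$ on the main rows and $L^{-1}\mathbf v_{f_j(i)}$ on block $i$.

The auxiliary columns form $2K+1$ *programs*, each built from its own copy of the circuit. Program $\ell$ has the following rows and columns. Unspecified entries are zero.

1. *Wires.* Each wire has two rows of weight $\omega$. Their two coordinate vectors are columns, called *dummies*. Fix distinct unit vectors $\boldsymbol\pi(s)\in\mathbb R^2$, $s\in\mathbb F_q$.

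2. *Gates.* The $k$-th gate $G$ has one row, of weight $w_G=\omega L^{\Gamma+1-k}$. Each option $h$ of $G$ is a column with these entries:
   - $1$ in the row of $G$, and $\mathbf c_h$ on the code rows;
   - $L^{-1}\boldsymbol\pi(s)$ on each input wire, where $s$ is the option's symbol for that wire;
   - $-L^{-1}\boldsymbol\pi(s')$ on each outgoing wire, where $s'$ is its value;
   - $\gamma$ times its *payload*.

   The payload of a reading option is its vector $\mathbf v$, placed in block $i$. The payload of option $s$ of an output gate for position $i$ is $\mathbf v_s$ in block $i$ for a sensor group, and $\mathbf b_{i,s}$ on the main rows for a main group. Other payloads are zero.

3. *Bundles.* A bundle with vector $\mathbf a$ has $5K$ new rows of weight $w=\omega L^{\Gamma+1}$ and $5K$ columns, its *members*. Member $\nu$ equals $\mathbf e_\nu-\mathbf 1/(5K)$ on the new rows and $\mathbf a$ elsewhere. There are two types.
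   - Each sensor row has a *starter* bundle. Its vector is $2^{-\ell}\sqrt d$ in that row, $\tau$ in every gate row of the program, and $1$ in a new slack row of weight $L^4$.
   - Each team $Q$ has a *collector* bundle. Its vector is $\frac1{10K}\big(\Lambda\varepsilon^\ell\mathbf e_Q-\sum_{G\in Q}\mathbf e_G\big)$, where $\mathbf e_Q$ belongs to a new slack row of weight $1$.

The codes $\mathbf c_h$ of all programs come from one application of Lemma 3.5. For each group and each symbol $s$, we require the codes of its $Z$ output options with symbol $s$ to sum to zero.

There are $O_K(q^{2K})$ options. Since $\mu$ does not depend on $D$, we can fix $D>2K$ so large that there are at most $\ln n$ code rows. There are then $o(n)$ auxiliary columns, and we add ordinary columns to reach $n$ in total. The starters use $(2K+1)(5K+1)Jd$ rows. Hence

$$m=M+O(\ln n)+O_K(1)=O(K\ln n/\ln K).\tag{5}$$

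### C. Proof of Theorem 3.1

Fix $K$ and $n$. We show that the matrix works for all large $L$.

Suppose not. Then along a sequence $L\to\infty$ there are $K$-sparse signals, depending on $L$, and runs that fail to recover them. Passing to a subsequence, we may assume that $T$ and the entire list of selected indices do not depend on $L$. From now on, $O(\cdot)$ and $o(\cdot)$ refer to this sequence, with constants that may depend on $K$ and $n$. We pass to further subsequences so that bounded quantities converge.

For a state $S=T^k$, write

$$\mathbf z=\mathbf x-\mathbf x^k,\qquad\boldsymbol\rho=\mathbf{WAz},\qquad p_j=\langle\mathbf a_j,\boldsymbol\rho\rangle,\qquad g=\max_j|p_j|,$$

where $\mathbf a_j$ is column $j$ of $\mathbf A$. Then $p_j=\langle\phi_j,\mathbf r^k\rangle$. Moreover, $p_j=0$ on $S$, and $z_j=x_j$ off $S$.

Let $U$ be the set that Lemma 3.3 assigns to the ordinary indices in $T$. A gate has *fired* if one of its options has been selected. It is *faulty* if $T$ contains one of its options or a dummy of one of its input wires. There are at most $K$ faulty gates.

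Call a state *regular* if, for some $\ell\ge0$ and distinct indices $t_1,\dots,t_\ell\in U$, the following conditions hold. We call these indices *discovered*, programs $1,\dots,\ell$ *used*, and the other programs *idle*. In used program $k$, the *intended* option of an output gate for position $i$ is the one with symbol $f_{t_k}(i)$.

- **(R1)** All selected ordinary columns lie in $U$.
- **(R2)** All gates of used programs have fired. In total, at most $3K$ of their output gates first selected an option other than the intended one.
- **(R3)** In each gate, every selected option after the first is intended or lies in $T$.
- **(R4)** In an idle program, selected bundle members lie in $T$, and only gates with an option in $T$ have fired. No dummy of a wire between two non-faulty gates of that program has been selected.
- **(R5)** If $t_k\notin S$ and $j\in U\setminus(S\cup\{t_1,\dots,t_k\})$, then $|x_j|\le(5K/\eta)|x_{t_k}|$ for large $L$.

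Since $|U|\le2K$, the last program is idle in every regular state.

*Proposition 3.6:* In a regular state, a zero residual implies $\mathbf z=\mathbf 0$. If the residual is nonzero, then $\boldsymbol\rho=O(g)$, and one of the following holds:

1. the next state is regular;
2. the next column lies outside $T$ and is a member of a starter of the first idle program.

*Proof:* See Appendix B. ∎

*Proposition 3.7:* In the second case, the run continues until it reaches a regular state with one more used program.

*Proof:* See Appendix C. ∎

The empty state is regular. By induction, the two propositions show that the final state of the run is regular. Its residual is zero, so $\mathbf z=\mathbf 0$. This contradicts the failure of the run. Together with (5), it proves Theorem 3.1. ∎

## IV. CONCLUSION

When $n$ is large compared with $K$, uniform exact recovery by OMP requires, and is possible with, $\Theta(K\log n/\log K)$ measurements. The order $K\log n$ in earlier guarantees is thus a limit of the RIP and of stable recovery. OMP itself can go below it, which basis pursuit cannot do on any matrix.

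Theorem 2.1 holds without restrictions on $n$, the column norms or the iteration count. We have not shown that it is attained when $n$ is polynomial in $K$, when the columns have unit norm, or when only $O(K)$ iterations are allowed.

## APPENDIX A: PROOFS OF LEMMAS 3.3–3.5

*Proof of Lemma 3.3:* Take the $\mathbf b_{i,s}$ independent with law $\mathcal N(\mathbf 0,\mathbf I/(JM))$. All have norm at most $1$, except with probability at most $Jq\,2^{M/2}e^{-JM/4}=o(1)$.

For a positive definite $u\times u$ Gram matrix, put

$$\Psi(\mathbf G)=\operatorname{tr}\mathbf G-u-\ln\det\mathbf G\ge0.$$

Append a vector whose projection onto the previous span has norm $a$, and whose distance from that span is $b$. Then $\Psi$ increases by

$$a^2+(b^2-1-\ln b^2)\ge a^2.\tag{6}$$

The Gram matrix of $u\le2K$ of the vectors $\mathbf b_j$ has the law of $\mathbf G=\Sigma^{1/2}\mathbf G_0\Sigma^{1/2}$. Here $\Sigma$ records the fractions of positions where the polynomials agree, so $\|\Sigma-\mathbf I\|\le2KD/J=1/(10K^2)$. The matrix $\mathbf G_0$ is the Gram matrix of independent $\mathcal N(\mathbf 0,\mathbf I/M)$ vectors. Since $\operatorname{tr}\mathbf G_0\le2\Psi(\mathbf G_0)+2u$, we get $\Psi(\mathbf G)\le2\Psi(\mathbf G_0)+1$.

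For the $k$-th vector of $\mathbf G_0$, the variables $Ma^2$ and $Mb^2$ are chi-squared with $k-1$ and $M-k+1$ degrees of freedom. They are independent of each other and of the earlier vectors. If $X_k$ is the increment (6), direct integration and Stirling's formula give

$$\mathbb E\,e^{MX_k/4}=(M/e)^{M/4}\,\frac{\Gamma(M/4-(k-1)/2)}{\Gamma(M/2-(k-1)/2)}\longrightarrow2^{k/2},$$

where $\Gamma(\cdot)$ is the gamma function. By Markov's inequality,

$$\Pr\{\Psi(\mathbf G_0)>(\ln K)/20\}=O_K(K^{-M/80})=O_K(n^{-3K}).$$

Thus we may assume $\Psi(\mathbf G)\le1+(\ln K)/10$ for all sets of at most $2K$ indices. All eigenvalues are then at least $e^{-2}K^{-1/10}\ge\lambda$.

Starting from the given set, add any index that violates property 2, and repeat. By (6), each addition raises $\Psi$ by at least $\lambda/4$. For large $K$, the process stops after fewer than $K$ additions. ∎

*Proof of Lemma 3.4:* Take the entries of $\sqrt d\,\mathbf v_s$ independent and uniform on $[-1,1]$. Fix a $4K$-sparse $\boldsymbol\kappa$ with $\|\boldsymbol\kappa\|_1=1$. The coordinates of $\sqrt d\sum_s\kappa_s\mathbf v_s$ are independent and have density at most $2K$.

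If $\|\sum_s\kappa_s\mathbf v_s\|\le2\eta$, then at least half of these coordinates are at most $3\eta$ in magnitude. This has probability at most $2^d(12K\eta)^{d/2}$.

The vectors $\boldsymbol\kappa$ have an $\eta$-net in $\ell_1$ of size at most $(3q/\eta)^{4K}$, and $q^{4K}\le e^{160K^6d}$. Choose $\eta$ with $2(12K\eta)^{1/2}e^{160K^6}\le1/2$. The union bound succeeds as $d\to\infty$, and passing from the net to all vectors loses at most $\eta$. ∎

*Proof of Lemma 3.5:* By Hoeffding's inequality, there are $n'$ unit vectors of the stated dimension whose mutual inner products are at most $\mu/10$ in magnitude. In each given set, subtract the mean of its vectors. Every entry of the resulting Gram matrix differs from that of the identity by at most $1/Z+4\mu/10\le\mu$. ∎

## APPENDIX B: PROOF OF PROPOSITION 3.6

*Step 1: Coefficients.* Put $N=\|\boldsymbol\rho\|$. In any row, the entry of $\mathbf{Az}$ has magnitude at most $N$ divided by the weight of that row.

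In a bundle with vector $\mathbf a$ and mean coefficient $\bar z$,

$$p_\nu=\langle\mathbf a,\boldsymbol\rho\rangle+w(z_\nu-\bar z),\qquad\sum_\nu p_\nu=5K\langle\mathbf a,\boldsymbol\rho\rangle.\tag{7}$$

Here $w(z_\nu-\bar z)$ is the entry of $\boldsymbol\rho$ in the $\nu$-th bundle row.

In an idle program, at least $4K$ members of each bundle lie outside $S\cup T$. They have $z_\nu=0$, so all coefficients of the bundle are $O(N/w)$. They also have equal correlations. If one of them attains $g$, then (7) gives

$$|\langle\mathbf a,\boldsymbol\rho\rangle|\ge3g/5.\tag{8}$$

By its slack row, the coefficients of any starter sum to $O(N/L^4)$. Let $\varphi$ be the total of these sums over the starters of a program. For a team $Q$ of program $k$, let $\psi_Q$ be the sum of its collector's coefficients divided by $10K$. The slack row of $Q$ and the row of a gate $G$ give

$$\rho_Q=\Lambda\varepsilon^k\psi_Q,\qquad\frac{\rho_G}{w_G}=\sum_{h\in G}z_h+\tau\varphi-\psi_Q,\tag{9}$$

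where the last term is present only if $G$ belongs to a team $Q$. In particular, $\psi_Q=O(N)$.

Put $z'_h=z_h-\psi_Q$ for intended options and $z'_h=z_h$ for other options. By (9), $\sum_{h\in G}z'_h=O(N/L^4)$ for every gate.

Let $E_G$ consist of the options of $G$ that are intended or lie in $S\cup T$. Then $z'$ vanishes outside these sets, and $|E_G|\le K+2$. By (R2)–(R4), $|E_G|\le1$ except for at most $4K$ gates. The sets $E_G$ of those gates contain at most $9K$ options in total. All other options therefore have $z'_h=O(N/L^4)$.

The intended codes cancel, so the part of $\boldsymbol\rho$ on the code rows is $\boldsymbol\rho_C=L^3\sum_hz'_h\mathbf c_h$. Since $9K\mu<1/2$, it follows that $z'=O(N/L^3)$.

Thus all options and bundle members have coefficients $O(N)$. The wire rows give the same bound for dummies. The main rows and Lemma 3.3 give it for ordinary columns. Hence $\mathbf z=O(N)$, which proves the first assertion. Assume $N>0$ from now on.

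*Step 2: Limits.* Call $(i,s)$ *shadowed* if $s=f_t(i)$ for a discovered index $t$. Up to $o(N)$, the part of $\boldsymbol\rho$ in block $i$ is

$$\boldsymbol\rho_i=\sum_s\kappa_{i,s}\mathbf v_s,\qquad\kappa_{i,s}=L\sum_{j\in U:\,f_j(i)=s}z_j+L^2\Lambda\sum_Q\psi_Q.\tag{10}$$

The last sum is over the sensor teams for position $i$ whose intended symbol is $s$. It is empty unless $(i,s)$ is shadowed. By Lemma 3.4, $\kappa_{i,s}=O(N)$.

Call $i$ *separating* if $j\mapsto f_j(i)$ is injective on $U$. All but at most $2K^2D$ positions are separating. Using one of them in (10), we find $Lz_j=O(N)$ for every undiscovered $j\in U$.

Now divide by $N$ and pass to the limit, keeping the same letters. Also put

$$\zeta_h=\lim L^3z'_h/N,\qquad\xi_j=\lim Lz_j/N\quad(j\in U\text{ undiscovered}).$$

The entries of $\mathbf A$ of size $L^{-1}$ or $\tau$ disappear from the limiting correlations. For an unshadowed pair, $\kappa_{i,s}$ is the sum of the $\xi_j$ with $f_j(i)=s$. The vector $\boldsymbol\zeta$ is $9K$-sparse and sums to zero on each $E_G$. On the code rows and main rows,

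$$\boldsymbol\rho_C=\sum_h\zeta_h\mathbf c_h,\qquad\boldsymbol\rho_B=\sum_{k\le\ell}(z_{t_k}-\alpha_k)\mathbf b_{t_k},\tag{11}$$

where $\alpha_k=-\Lambda\psi_Q$ for the main team $Q$ of program $k$.

*Step 3: Bounds in terms of $g$.* Let $u_k=\langle\mathbf b_{t_k},\boldsymbol\rho_B\rangle$. By Lemma 3.3,

$$\sqrt\lambda\,\|\boldsymbol\rho_B\|\le\|\mathbf u\|\le\sqrt{2K}\,g.\tag{12}$$

For the starter of idle program $k$ attached to sensor row $r$, the slack entry of $\boldsymbol\rho$ vanishes in the limit. So (7) gives

$$|\langle\mathbf a,\boldsymbol\rho\rangle|=2^{-k}\sqrt d\,|\rho_r|\le g.\tag{13}$$

Taking $k=2K+1$ shows that $\|\boldsymbol\rho_i\|\le2^{2K+1}g$. A payload therefore contributes at most $g/(20K)$ to a correlation. Thus every option $h$ of a gate $G$ satisfies

$$|p_h-\rho_G-\zeta_h|\le e:=9K\mu\|\boldsymbol\zeta\|_\infty+g/(20K).\tag{14}$$

Each gate has an option with $\zeta_h=0$. Hence $|\rho_G|\le g+e$ and $\|\boldsymbol\zeta\|_\infty\le2g+2e$. It follows that

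$$e\le g/(10K),\qquad\|\boldsymbol\zeta\|_\infty\le3g.\tag{15}$$

If the limiting $g$ were zero, these bounds would make $\boldsymbol\rho$ vanish on the main, sensor, code and gate rows. It would vanish on the wires because of the dummies, and then on the slack and bundle rows by (7). This contradicts $\|\boldsymbol\rho\|=1$. So $g>0$ in the limit, which proves $\boldsymbol\rho=O(g)$.

*Step 4: Shadows.* Let $Q$ be a team of used program $k$. Add its intended options to twice the sum of its collector's members. The bundle, gate and code entries cancel. In the limit the sum is $\Lambda(\mathbf t+\varepsilon^k\mathbf e_Q)$, where $\mathbf t=\mathbf b_{t_k}$ for the main team, and $\mathbf t$ is $\mathbf v_{f_{t_k}(i)}$ in block $i$ for a sensor team.

At most $3K$ intended options are unselected, so this sum has correlation at most $13Kg$ in magnitude. Therefore

$$|\langle\mathbf t,\boldsymbol\rho\rangle+\varepsilon^k\rho_Q|\le\vartheta g.$$

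For a shadowed pair $(i,s)$, (10) shows that the corresponding $\psi_Q$ sum to zero in the limit. Among the corresponding $\rho_Q$, one is therefore nonnegative and one is nonpositive. We conclude that

$$|u_k-\varepsilon^{2k}\alpha_k|\le\vartheta g,\qquad|\langle\mathbf v_s,\boldsymbol\rho_i\rangle|\le\vartheta g\quad\text{for shadowed }(i,s).\tag{16}$$

*Step 5: The next selection.* Conditions (R2) and (R5) survive any selection. We check the other three.

**(R3).** Let $G$ have fired. Average (14) over $E_G$, where the $\zeta_h$ sum to zero and at least one correlation is zero. This gives $|\rho_G|\le(1-\frac1{K+2})g+e$. Every option outside $E_G$ then has $|p_h|\le(1-\frac1{K+2})g+2e<g$.

**(R4).** In an idle program, a gate with no option in $T$ has $\rho_G=0$ in the limit, by (9) and $w_G/w\le1/L$. Its options have correlations at most $e$.

No column of $S\cup T$ touches a wire between two non-faulty gates of this program, so the dummies of that wire have correlation zero.

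A collector of this program has $|\langle\mathbf a,\boldsymbol\rho\rangle|\le(g+e)/10$. By (8), none of its members outside $T$ is selected.

If a starter member outside $T$ is selected in idle program $k$, then (8) and (13) give

$$2^{-k}\sqrt d\,|\rho_r|\ge3g/5.\tag{17}$$

This would violate (13) for any earlier idle program. Hence $k=\ell+1$, which is the second case of the proposition.

**(R1).** Suppose that an ordinary column outside $U$ attains $g$. By Lemma 3.3, (11) and (12),

$$g<\sqrt\lambda\,\|\boldsymbol\rho_B\|/2\le\|\mathbf u\|/2.$$

Every entry of $\mathbf u$ is thus smaller than $\|\mathbf u\|/2$ in magnitude. Since $\mathbf u$ has at most $2K$ entries, there are indices $k<k'$ with

$$|u_k|,\ |u_{k'}|\ge\|\mathbf u\|/(2\sqrt K)>g/\sqrt K.\tag{18}$$

Both $t_k$ and $t_{k'}$ are unselected, because their correlations are nonzero. By (16), $\varepsilon^{2k}|\alpha_k|$ lies between $|u_k|/2$ and $3|u_k|/2$. By (11) and (12),

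$$|z_{t_k}-\alpha_k|\le\|\mathbf u\|/\lambda\le4\sqrt K\,\varepsilon^2|\alpha_k|/\lambda\le|\alpha_k|/2.$$

So $\varepsilon^{2k}|z_{t_k}|$ lies between $|u_k|/4$ and $9|u_k|/4$. The same holds for $k'$. Now (R5) gives

$$|u_{k'}|\le9\,\frac{5K}{\eta}\,\varepsilon^2|u_k|<g/K,$$

which contradicts (18). ∎

## APPENDIX C: PROOF OF PROPOSITION 3.7

Let $\boldsymbol\rho^0$, $p_j^0$ and $g$ refer to the regular state at which the starter member is selected. Thus $\boldsymbol\rho^0=O(g)$. Let $\mathbf a$ be the vector of this starter, and put $H=\langle\mathbf a,\boldsymbol\rho^0\rangle$. Changing the sign of $\mathbf x$ if necessary, we may assume that its members outside $T$ have correlation $+g$. Then $3g/5\le H\le g$.

In a later state $S$, the increment $\Delta=\boldsymbol\rho-\boldsymbol\rho^0$ is $\mathbf W$ times a combination of selected columns. It is therefore the solution of

$$\min\sum_r\Delta_r^2/W_{rr}\quad\text{subject to}\quad\langle\mathbf a_j,\Delta\rangle=-p_j^0\quad(j\in S).\tag{19}$$

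By (7), the correlations of members of a bundle that remain unselected all change by the same amount. If a bundle with vector $\mathbf a'$ has $u$ unselected members and receives no new selection, that amount is $(5K/u)\langle\mathbf a',\Delta\rangle$.

*Step 1: The starter is completed.* Suppose that only members of this starter have been added, and that at least one remains unselected. The selected members are linearly independent on the bundle rows. So (19) has a feasible vector of size $O(g)$ supported on those rows.

Every non-bundle row has weight at most $w/L$, so its entry changes by $o(g)$. Hence all correlations outside this starter are at most $g+o(g)$ in magnitude. Also, the sum of the correlations inside it stays at $5KH+o(g)$.

Up to $o(g)$, selecting a member thus distributes its correlation equally over the remaining members. As long as a member outside $T$ remains, it has the largest correlation in the bundle, also in magnitude. After the first selection, this correlation is at least $(1+\frac1{5K})g-o(g)$.

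Once no such member remains, at most $K$ members share a sum of at least $3Kg-o(g)$. In both situations the next selection lies in this starter. So all its members are selected without interruption.

*Step 2: The gates fire in order.* Suppose that, since the starter was completed, only the first options of previously unfired gates of this program have been selected, in order. Let $G$ be its first unfired gate.

We construct a feasible vector for (19). Put entries $O(g)$ in the rows of the newly fired gates, to meet the constraints of their options. Put $-H/\tau+O(g)$ in the row of $G$, so that $\langle\mathbf a,\Delta\rangle=-H$. Then meet the constraints of the selected bundle members with entries $O(g/\tau)$ in the bundle rows. This is possible because the completed starter now has the right total, and every other bundle of the program is incomplete.

The minimum in (19) is therefore $O(g^2/(\tau^2w_G))$. This has two consequences.

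First, $\Delta=O(gL^2/(\tau\sqrt\omega))$ on the main, sensor, code and slack rows. Consider the wire, gate and bundle rows of any other program. There $\Delta$ is the weight matrix times a combination of that program's selected columns. It is determined linearly by its inner products with these restricted columns. By (19), those products are the negatives of the contributions from the rows just bounded. The linear map does not depend on $\omega$ or $\mathbf x$, and there are finitely many sets $S$.

We can thus fix $\omega(L)$, in advance, so large that all these entries of $\Delta$ are $o(g)$. All columns outside the present program then keep correlations $O(g)$.

Second, $\boldsymbol\rho=o(g/\tau)$ on the wires and on the gate rows after $G$, since their weights are at most $w_G/L$. The same holds on the row of any fired gate, because its selected option has correlation zero. The equation $\langle\mathbf a,\Delta\rangle=-H$ now gives

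$$\rho_G=-(1+o(1))H/\tau.\tag{20}$$

The options of $G$ have correlations $(1+o(1))\rho_G$. Collector members have correlations at most $(\frac1{8K}+o(1))|\rho_G|$ in magnitude. All other columns have correlations $o(g/\tau)$. So $G$ fires next. By induction, all gates of the program fire.

*Step 3: Honest gates receive their inputs.* Call a gate *honest* if neither it nor any gate that it feeds directly is faulty. Each gate has at most two inputs, so all programs together have at most $3K$ dishonest gates.

Let the gate $G$ of Step 2 be honest. By (R4), no column of $S\cup T$ touches its outgoing wires, so $\boldsymbol\rho$ is exactly zero there.

Consider an input wire from an honest gate $G'$, whose selected option $h'$ has value $s'$. The only column of $S\cup T$ on this wire is $h'$.

A collector of this program has a member with coefficient zero, and its bundle rows carry entries $O(g/\tau)$ of $\boldsymbol\rho$. Thus $\psi_Q=O(g/(\tau w))$. Applying (9) to $G$ and $G'$ gives $z_{h'}=-(1+o(1))\rho_G/w_G$.

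For an option of $G$ with symbol $s$ on this wire, the wire therefore contributes

$$(1+o(1))\,\rho_G\,\frac{\omega}{L^2w_G}\,\langle\boldsymbol\pi(s),\boldsymbol\pi(s')\rangle$$

to the correlation. The factor before the inner product is common to all options and has the sign of $\rho_G$. By (20), its magnitude is at least $gL/2$ for large $L$. Codes and payloads contribute only $O(g)$.

The symbols on the two input wires range independently over $\mathbb F_q$. Hence the selected option has $s=s'$, whatever happens on the other wire.

*Step 4: Honest reading gates.* In this step we use the limiting quantities of Appendix B for the initial regular state. By Step 2, the sensor and code rows have the same limits when a reading gate fires.

By (17) and Lemma 3.4, some block satisfies

$$g\le\sqrt d\,\|\boldsymbol\rho_i\|_\infty\le\sum_s|\kappa_{i,s}|\le\|\boldsymbol\rho_i\|/\eta.$$

Split $\|\boldsymbol\rho_i\|^2=\sum_s\kappa_{i,s}\langle\mathbf v_s,\boldsymbol\rho_i\rangle$ into unshadowed and shadowed terms. By (16),

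$$\|\boldsymbol\rho_i\|\le2K\|\boldsymbol\xi\|_\infty+\vartheta g/\eta.$$

Thus $\|\boldsymbol\xi\|_\infty\ge\eta g/(4K)$. For every separating position $i$, it follows that

$$\|\boldsymbol\rho_i\|\ge\eta\|\boldsymbol\xi\|_\infty\ge\eta^2g/(4K).\tag{21}$$

Call $t\in U$ *admissible* if it is undiscovered and $|\xi_t|\ge\eta\|\boldsymbol\xi\|_\infty/(4K)$. We show that an honest reading gate at a separating position $i$ has value $f_t(i)$ for an admissible $t$.

Since $\rho_G<0$, the gate selects an option that maximizes $-\gamma\langle\mathbf v,\boldsymbol\rho_i\rangle-\langle\mathbf c_h,\boldsymbol\rho_C\rangle$. By (15), the second term is at most $27K\mu g$ in magnitude. Put $\hat{\boldsymbol\rho}=-\boldsymbol\rho_i/\|\boldsymbol\rho_i\|$. The net property, (21) and the choice of $\mu$ give $\langle\mathbf v,\hat{\boldsymbol\rho}\rangle\ge1-3\beta^2/2$. Hence $\|\mathbf v-\hat{\boldsymbol\rho}\|\le2\beta$.

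Let $\hat{\boldsymbol\kappa}$ be the coefficient vector of $\hat{\boldsymbol\rho}$ from (10). By Lemma 3.4, the products $\kappa_s\langle\mathbf v_s,\mathbf v\rangle$ and $\hat\kappa_s\langle\mathbf v_s,\hat{\boldsymbol\rho}\rangle$ differ by at most $4\beta/\eta$. At most $2K$ of the latter products are nonzero, and they sum to $1$. The value $s$ of the selected option therefore satisfies

$$|\hat\kappa_s\langle\mathbf v_s,\hat{\boldsymbol\rho}\rangle|\ge\frac1{2K}-\frac{8\beta}{\eta}=\frac1{4K}.$$

Since $|\hat\kappa_s|\le1/\eta$ and $\|\mathbf v_s\|\le1$, we obtain

$$|\kappa_{i,s}|\ge\frac{\|\boldsymbol\rho_i\|}{4K},\qquad|\langle\mathbf v_s,\boldsymbol\rho_i\rangle|\ge\frac{\eta\|\boldsymbol\rho_i\|}{4K}>\vartheta g.$$

By (16), the pair $(i,s)$ is not shadowed. Thus $s=f_t(i)$ and $\kappa_{i,s}=\xi_t$ for a single undiscovered $t\in U$. By (21), $t$ is admissible.

*Step 5: Voting.* Call a node honest if all its gates are honest. Steps 3 and 4 show that an honest node in layer $0$ receives symbols of admissible indices at all separating positions.

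There are at least $J/2$ such positions and at most $2K$ admissible indices. So some admissible polynomial has at least $J/(4K)=5K^2D$ agreements. Any other polynomial of degree less than $D$ that is not admissible has at most $2KD+2K^2D<5K^2D$ agreements. The node therefore returns an admissible polynomial.

At most $3K$ nodes are dishonest. At an honest voting node, the most frequent input occurs at least $(8K^2-3K)/(2K)>3K$ times, so it comes from an honest node. By induction, every honest node returns an admissible polynomial.

One of the $3K+1$ layers is entirely honest. The honest nodes of the next layer receive identical inputs and return the same polynomial $f_t$. It keeps a majority in every later layer. Hence the output gate of every honest node in the last layer selects the symbol $f_t(i)$.

Set $t_{\ell+1}=t$, and consider the state in which all gates of the program have fired. Each output gate with a wrong first option lies in its own dishonest node, which gives (R2). Admissibility gives (R5), because $z_j=x_j$ for unselected indices. Only starter members and first options of this program were added, so (R1), (R3) and (R4) still hold. The state is regular. ∎
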